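\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oz}{\overline{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
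\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Rates for Empirical Priors in the\\ Maximum Entropy on the Mean Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of the maximum entropy on the mean (MEM) method for linear inverse problems when the prior is replaced by $n$ samples. The rate $n^{-1/2}$ was known for fidelity terms with a Lipschitz gradient. We prove it for every closed convex fidelity term and every forward matrix, assuming only that the dual problem is solvable. For quadratic, Lipschitz and H\"older smooth fidelities we then find the worst-case mean squared error up to universal constants, jointly in the sample size, the rank, the fidelity parameter and the density of the optimal measure. Over the Lipschitz and H\"older classes, no estimator improves on empirical MEM by more than a constant factor.
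\end{abstract}

\section{Introduction}

Many tasks in imaging and data science ask for a vector $x\in\R^d$ given a noisy measurement $b\approx Cx$, where $C\in\R^{m\times d}$ is known. The prior knowledge that makes recovery possible often comes from a training set. The \emph{Maximum Entropy on the Mean} (MEM) method, which has its roots in the work of Jaynes \cite{Jaynes}, is a convex model that can use such a set directly; see \cite{LeB,Rioux} for its history and applications. Our subject is the amount of training data it needs.

We first recall the method. Let $\mu$ be a probability measure on a compact set $\X\subset\R^d$, let $g$ be a proper, lower semicontinuous (lsc), convex fidelity function, and let $\alpha>0$. The MEM solution is
\begin{equation}\tag{P}
 \ox_\mu=\argmin_{x\in\R^d}\ \alpha g(Cx)+\kappa_\mu(x),\qquad
 \kappa_\mu(x):=\inf\{\KL(Q\|\mu): \E_Q=x\},
\end{equation}
where $\E_Q$ is the mean of $Q$. With $L_\mu(y):=\log\int e^{\ip{y}{x}}d\mu(x)$, the dual problem is
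\begin{equation}\tag{D}
 \min_{z\in\R^m}\ \phi_\mu(z):=\alpha g^*(-z/\alpha)+L_\mu(C^Tz),
\end{equation}
and a dual solution $\oz$ gives $\ox_\mu=\nabla L_\mu(C^T\oz)$. In the data-driven version, $\mu$ is replaced by the empirical measure $\mu_n$ of $n$ independent samples. One computes an $\varepsilon$-minimizer $z$ of $\phi_{\mu_n}$ and returns $\ox_{n,\varepsilon}:=\nabla L_{\mu_n}(C^Tz)$.

King-Roskamp, Choksi and Hoheisel \cite{KCH} proved almost sure convergence of this procedure for general $g$. For $g=\frac12\|\cdot-b\|^2$ and injective $C$, they obtained $\E\|\ox_{n,\varepsilon}-\ox_\mu\|=O(n^{-1/4}+\sqrt\varepsilon)$. The best result known to us is due to King-Roskamp, Rioux, Choksi and Hoheisel \cite[Theorem 3.1]{KRCH}: if $\nabla g$ is $1$-Lipschitz, $\X=\supp\mu$ and $|\X|=\max_{x\in\X}\|x\|$, then
\begin{equation}\label{eq:known}
 \E\|\ox_{n,\varepsilon}-\ox_\mu\|\le
 \frac{2|\X|\,(1+\alpha\|C\|^2|\X|^2)\,e^{2\|C\||\X|\|\oz\|}}{\sqrt n}
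 +|\X|^2\|C\|\sqrt{2\alpha\varepsilon}.
\end{equation}
Both rates rest on strong convexity of the dual objective. This excludes the $\ell_1$ fidelity used for impulsive noise, as well as constraints such as $\|Cx-b\|\le\delta$. Two questions remain. (i) What is the rate without smoothness? (ii) How does the error really depend on the parameters of the problem?

To answer them, let $P$ be the \emph{optimal measure}, whose mean is $\ox_\mu$:
\begin{equation}\label{eq:w}
 dP=w\,d\mu,\qquad w(x):=\exp\big(\ip{\oz}{Cx}-L_\mu(C^T\oz)\big).
\end{equation}
Our bounds are expressed through
\begin{equation}\label{eq:param}
 R:=\diam\X,\quad \Delta:=\diam C\X,\quad r\ge\max\{1,\rank C\},\quad
 W\ge\max_{\supp\mu}w,\quad N:=\frac nW .
\end{equation}
We regard $N$ as an effective sample size. For $p\in[1,2]$, let $\mathcal G_p$ be the class of finite convex functions with
\[
 g(a+v)+g(a-v)-2g(a)\le2\|v\|^p\qquad\text{for all }a,v\in\R^m.
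\]
Every $1$-Lipschitz convex function lies in $\mathcal G_1$, and every convex function whose gradient is $(p-1)$-H\"older with constant $1$ lies in $\mathcal G_p$. Other constants are absorbed into $\alpha$. For $g\in\mathcal G_p$ we fix a number $A\ge\alpha\Delta^p$, with $p=2$ in the quadratic case.

We prove that, for a universal constant $K$ and all $n$,
\begin{equation}\label{eq:form}
 \E\|\ox_{n,\varepsilon}-\ox_\mu\|^2\le R^2\,(K\Rate+\varepsilon),
\end{equation}
where $\Rate$ depends on the type of fidelity. Section~\ref{sec:general} treats an arbitrary $g$ and obtains $\Rate=r/N+O(N^{-2})$ with an explicit remainder (Theorem~\ref{thm:general}). This answers (i). Section~\ref{sec:rates} shows that one may take
\begin{align}
 \Rate_p&:=\min\Big\{1,\ \ \frac1N+\frac{A}{N^{p/2}},\ \ \frac rN+A\Big(\frac{\sqrt r}{N}\Big)^p\Big\}
 &&\text{if } g\in\mathcal G_p,\label{eq:Rp}\\
 \Rate_{\rm quad}&:=\min\Big\{1,\ \ \frac1N+\frac{A\min\{A,r\}}{N^2}\Big\}
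 &&\text{if } g=\tfrac12\|\cdot-b\|^2\label{eq:Rq}
\end{align}
(Theorems~\ref{thm:holder} and~\ref{thm:quad}). Section~\ref{sec:lower} completes the answer to (ii): both expressions are attained up to universal constants, for all $n$, $A$, $r\ge3$ and $W\ge4$. The lower bound for $\Rate_p$ holds for every estimator (Theorem~\ref{thm:minimax}), and the one for $\Rate_{\rm quad}$ holds for empirical MEM (Theorem~\ref{thm:lowerquad}).

To compare with \eqref{eq:known}, take $\varepsilon=0$, $A=\alpha\Delta^2$ and the smallest $W$, and ask for accuracy $\delta R$. The bound \eqref{eq:known} calls for at least of order $(1+A)^2W^2/\delta^2$ samples. Under the same hypothesis, \eqref{eq:Rp} shows that order $(1+A)W/\delta^2$ suffices. For quadratic fidelity and small $\delta$, the exact worst-case order is
\[
 W\Big(\frac1{\delta^2}+\frac{\sqrt{A\min\{A,r\}}}{\delta}\Big).
\]
For Lipschitz fidelities and fixed $A$, the optimal root mean squared error is $\min\{\sqrt{r/n},\,n^{-1/4}\}$ (Corollary~\ref{cor:lip}). Thus the exponent $1/4$ of \cite{KCH} is the true dimension-free exponent once smoothness is dropped.

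Our upper bounds come from constructing a reweighting of the sample with a small duality gap. Several ingredients have precedents. Weighting by $w$ is importance sampling, whose cost is studied in \cite{Agapiou,CD}. Linear and range-restricted corrections of weights are the calibration method of Deville and S\"arndal \cite{DS}. Leverage functions and effective dimension are used for numerical integration in \cite{Bach,PS}. Hayakawa \cite{Hayakawa} showed that convex weights on $n$ samples reproduce the mean of a bounded $r$-dimensional vector to accuracy $O(r/n)$. We need finer control, including the entropy of the weights, and obtain it from a leave-one-out construction (Proposition~\ref{prop:key}).

\begin{remark}[The size of $W$]\label{rem:W}
By \eqref{eq:w}, one may always take $W=e^{\Delta\|\oz\|}$, which is at most the exponential in \eqref{eq:known}. If $g$ is $1$-Lipschitz, then $\|\oz\|\le\alpha$. If $g=\frac12\|\cdot-b\|^2$, then $\|\oz\|=\alpha\|b-C\ox_\mu\|\le\alpha\|b-C\E_\mu\|$, as one sees by testing (P) with $x=\E_\mu$. Exponential growth in $\alpha$ cannot be avoided in general (Remark~\ref{rem:exp}).
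\end{remark}

\noindent
{\it Notation:} $\|\cdot\|$ is the Euclidean norm, $\|C\|$ is the spectral norm, and $\one$ is a vector of ones. We write $Qf=\int f\,dQ$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The set of Borel probability measures on $\X$ is $\mathcal P(\X)$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants.

\section{Tools from convex analysis and probability}

\subsection{The MEM problem and its duality gap}

We keep the following hypothesis throughout.

\begin{assum}\label{assum}
The dual problem {\rm (D)} has a solution $\oz$.
\end{assum}

It follows from the condition $0\in\mathrm{int}(\dom g-C\dom\kappa_\mu)$ imposed in \cite[Section 2.2]{KCH}. In particular, it holds for every prior when $g$ is finite.

Recall that $\KL(Q\|\nu)=Q[\log(dQ/d\nu)]$ if $Q\ll\nu$, and $+\infty$ otherwise. It is at most $\chi^2(Q\|\nu):=\nu[(dQ/d\nu-1)^2]$. The total variation distance $\TV(Q,\nu)=\sup_B|Q(B)-\nu(B)|$ is at most $\frac12\sqrt{\chi^2(Q\|\nu)}$, and Pinsker's inequality \cite{BLM} states that $\TV(Q,\nu)^2\le\frac12\KL(Q\|\nu)$. Hence
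\begin{equation}\label{eq:pinsker}
 \|\E_Q-\E_\nu\|^2\le R^2\,\TV(Q,\nu)^2\le\tfrac12R^2\,\KL(Q\|\nu),\qquad Q,\nu\in\mathcal P(\X).
\end{equation}

For $\nu\in\mathcal P(\X)$ and $z\in\R^m$, let $\nu^z$ be the probability measure proportional to $e^{\ip{z}{Cx}}d\nu(x)$. Its mean is $\nabla L_\nu(C^Tz)$. Since $L_\nu$ is finite and smooth,
\begin{equation}\label{eq:opt}
 z\text{ minimizes }\phi_\nu\quad\Longleftrightarrow\quad -z\in\alpha\,\partial g(C\E_{\nu^z}).
\end{equation}
As in \cite{Rioux}, we use the primal objective on measures, $J_\nu(Q):=\alpha g(C\E_Q)+\KL(Q\|\nu)$. The change of reference measure $\KL(Q\|\nu)=\KL(Q\|\nu^z)+\ip{z}{C\E_Q}-L_\nu(C^Tz)$, familiar from information projections \cite{Csiszar}, gives
\begin{equation}\label{eq:gap}
 \gap_\nu(Q,z):=J_\nu(Q)+\phi_\nu(z)
 =\KL(Q\|\nu^z)+\big[\alpha g(C\E_Q)+\alpha g^*(-z/\alpha)+\ip{z}{C\E_Q}\big].
\end{equation}
The bracket is nonnegative by the Fenchel--Young inequality, and it vanishes exactly when $-z\in\alpha\partial g(C\E_Q)$. So if $z$ minimizes $\phi_\nu$, then $\nu^z$ is the unique minimizer of $J_\nu$. In particular, $P=\mu^{\oz}$ does not depend on the choice of $\oz$, and its mean solves (P).

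We centre the problem at its solution by setting
\[
 h(x):=x-\ox_\mu,\quad U:=Ch,\quad S:=P[UU^T],\quad
 G(v):=\alpha g(C\ox_\mu+v)-\alpha g(C\ox_\mu)+\ip{\oz}{v}.
\]
Then $Ph=0$ and $PU=0$, while $\|h\|\le R$ and $\|U\|\le\Delta$ on $\X$. By \eqref{eq:opt}, $G\ge0=G(0)$, and for $z=\oz$ the bracket in \eqref{eq:gap} equals $G(QU)$. If $g\in\mathcal G_p$, then
\begin{equation}\label{eq:growth}
 G(v)\le G(v)+G(-v)\le2\alpha\|v\|^p.
\end{equation}

\subsection{Empirical priors and moment inequalities}

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_i\delta_{X_i}$. We define $\ox_{n,\varepsilon}$ through any measurable choice of an $\varepsilon$-minimizer of $\phi_{\mu_n}$. If $g$ is finite, we allow all $\varepsilon\ge0$. Otherwise we take $\varepsilon>0$, and we set $\ox_{n,\varepsilon}:=X_1$ when $\inf\phi_{\mu_n}=-\infty$, which can happen under hard constraints. In all cases $\|\ox_{n,\varepsilon}-\ox_\mu\|\le R$. Our upper bounds are therefore trivial for $N<1$, and we assume $N\ge1$ until Section~\ref{sec:lower}.

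Put $w_i:=w(X_i)$ and
\[
 P_n:=\frac1n\sum_{i=1}^nw_i\delta_{X_i},\qquad \widetilde P_n:=\frac{P_n}{P_n1}=\mu_n^{\oz}.
\]
Let $f$ take values in a Euclidean space, with $\|f\|\le B$ on $\supp\mu$. Then $(P_n-P)f$ is a sum of independent centred vectors $Y_i$ with $\|Y_i\|\le2B/N$ and $\E\|Y_i\|^2\le P\|f\|^2/(nN)$. Expanding the fourth power gives $\E\|\sum Y_i\|^4\le3(\sum\E\|Y_i\|^2)^2+\sum\E\|Y_i\|^4$. Thus
\begin{equation}\label{eq:moments}
 \E\|(P_n-P)f\|^2\le\frac{P\|f\|^2}{N},\qquad
 \E\|(P_n-P)f\|^4\le\frac{3(P\|f\|^2)^2}{N^2}+\frac{4B^2P\|f\|^2}{N^3}.
\end{equation}
By Chebyshev's inequality, the event $\Omega_0:=\{P_n1\ge\frac12\}$ satisfies $\Prob(\Omega_0^c)\le4/N$.

Let $\E_j$ denote integration in $X_j$ alone. We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM} in the following form, which extends to vectors by summing over coordinates. If $Z,Z_1,\dots,Z_n$ are square integrable functions of the sample and $Z_j$ does not depend on $X_j$, then
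\begin{equation}\label{eq:ES}
 \E\|Z-\E Z\|^2\le\sum_j\E\|Z-Z_j\|^2.
\end{equation}
We also need a variant of a standard argument from algorithmic stability, cf.\ \cite{BE}.

\begin{lemma}\label{lem:loo}
Let $Y_i$ and $Y_{ij}$, $i\ne j$, be square integrable vector-valued functions of the sample. Suppose that $\E_iY_i=0$ and that $Y_{ij}$ does not depend on $X_j$. Then
\[
 \E\Big\|\sum_iY_i\Big\|^2\le\sum_i\E\|Y_i\|^2+\sum_{i\ne j}\E\|Y_i-Y_{ij}\|^2.
\]
\end{lemma}

\begin{proof}
The $\E_j$ are commuting orthogonal projections in $L^2$. For $i\neq j$, the relations $\E_iY_i=\E_jY_j=0$ therefore give $\E\ip{Y_i}{Y_j}=\E\ip{Y_i-\E_jY_i}{Y_j-\E_iY_j}$. Now use $2\ip uv\le\|u\|^2+\|v\|^2$ and $\E\|Y_i-\E_jY_i\|^2\le\E\|Y_i-Y_{ij}\|^2$.
\end{proof}

\section{Convergence rates for general convex fidelity}\label{sec:general}

In this section we reduce the error estimate to the choice of weights on the sample. The next lemma takes over the role played by strong convexity in \cite{KCH,KRCH}.

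\begin{lemma}\label{lem:cert}
Let $\nu,Q\in\mathcal P(\X)$ and $z\in\R^m$ satisfy $\gap_\nu(Q,z)<\infty$. Then $\phi_\nu$ is bounded below, and every $\varepsilon$-minimizer $z'$ of $\phi_\nu$ satisfies
\[
 \|\nabla L_\nu(C^Tz')-\ox_\mu\|^2\le2\|Qh\|^2+R^2\big(\gap_\nu(Q,z)+\varepsilon\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\phi_\nu\ge-J_\nu(Q)$ and $\KL(Q\|\nu^{z'})\le\gap_\nu(Q,z')\le\gap_\nu(Q,z)+\varepsilon$. Apply \eqref{eq:pinsker} to $Q$ and $\nu^{z'}$, and note that $Qh=\E_Q-\ox_\mu$.
\end{proof}

Given a function $\rho:\supp\mu\to[\frac12,\frac32]$, which may depend on the sample, define the probability measure $Q_\rho$ by $Q_\rho f:=P_n[\rho f]/P_n\rho$. On $\Omega_0$ we have $P_n\rho\ge\frac14$.

\begin{corollary}\label{cor:reweight}
On $\Omega_0$, for every such $\rho$,
\[
 \|\ox_{n,\varepsilon}-\ox_\mu\|^2\le16\|P_nh\|^2+R^2\big(24\,P_n(\rho-1)^2+G(Q_\rho U)+\varepsilon\big).
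\]
\end{corollary}

\begin{proof}
We may assume $G(Q_\rho U)<\infty$. Let $\mathcal K:=\KL(Q_\rho\|\widetilde P_n)$. The $\chi^2$ bound gives
\[
 \mathcal K\le\frac{\Var_{\widetilde P_n}(\rho)}{(\widetilde P_n\rho)^2}\le4\widetilde P_n(\rho-1)^2\le8P_n(\rho-1)^2.
\]
By \eqref{eq:pinsker}, $\|Q_\rho h\|^2\le2\|\widetilde P_nh\|^2+R^2\mathcal K\le8\|P_nh\|^2+R^2\mathcal K$. Since $\gap_{\mu_n}(Q_\rho,\oz)=\mathcal K+G(Q_\rho U)$, Lemma~\ref{lem:cert} gives the claim.
\end{proof}

If the weights achieve $Q_\rho U=0$, the fidelity disappears from this estimate. The likelihood of finding such weights is governed by the maximal leverage
\[
 \ell_*:=\max_{x\in\supp\mu}\ip{U(x)}{S^+U(x)}<\infty,
\]
where $S^+$ is the pseudoinverse of $S$.

\begin{theorem}\label{thm:general}
Let $g$ be proper, lsc and convex, let $C$ be any matrix, and let Assumption~\ref{assum} hold. Then, for all $n$, the bound \eqref{eq:form} holds with
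\[
 \Rate=\frac rN+\Big(\frac{r\ell_*}{N}\Big)^2.
\]
In particular, $\E\|\ox_{n,\varepsilon}-\ox_\mu\|=O(n^{-1/2}+\sqrt\varepsilon)$.
\end{theorem}

\begin{proof}
We may assume $r\ell_*\le N$. On $\supp\mu$, the function $U$ takes values in the range of $S$. Regard $V:=(S^+)^{1/2}U$ as a vector in that space. Then $PV=0$, $P[VV^T]=I$, $P\|V\|^2\le r$ and $\|V\|^2\le\ell_*$. Put $M:=P_n[VV^T]$, $\xi:=P_nV$ and
\[
 \Omega_1:=\big\{\|M-I\|_F\le\tfrac12,\ \ \sqrt{\ell_*}\,\|\xi\|\le\tfrac14\big\},
\]
where $\|\cdot\|_F$ is the Frobenius norm. Both $f=VV^T$ (in this norm) and $f=\sqrt{\ell_*}V$ satisfy $\|f\|\le\ell_*$ and $P\|f\|^2\le r\ell_*$. Hence \eqref{eq:moments} and Markov's inequality give $\Prob(\Omega_1^c)\lesssim(r\ell_*/N)^2$.

On $\Omega_1$ we have $\|M^{-1}\|\le2$, so $\rho:=1-\ip{M^{-1}\xi}{V}$ takes values in $[\frac12,\frac32]$. Moreover,
\[
 P_n[\rho V]=0,\qquad P_n(\rho-1)^2=\ip{\xi}{M^{-1}\xi}\le2\|\xi\|^2.
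\]
Thus $G(Q_\rho U)=0$. Use Corollary~\ref{cor:reweight} on $\Omega_0\cap\Omega_1$ and the bound $R^2$ on its complement. Since $\E\|P_nh\|^2\le R^2/N$ and $\E\|\xi\|^2\le r/N$, the result follows.
\end{proof}

\section{Convergence rates for H\"older and quadratic fidelity}\label{sec:rates}

The leverage $\ell_*$ can be arbitrarily large, so a bound that is uniform in the prior needs different weights. Let $g\in\mathcal G_p$. If $\Delta=0$, then $U=0$, and Corollary~\ref{cor:reweight} with $\rho=1$ proves both theorems of this section. Otherwise we replace $\X$, $C$, $g$, $\alpha$ by $\X/R$, $RC/\Delta$, $\Delta^{-p}g(\Delta\,\cdot)$, $\alpha\Delta^p$. This preserves $\mathcal G_p$, the quadratic form of $g$, and the numbers $r$, $W$, $\varepsilon$. As the rates increase with $A$, we may assume in the proofs that
\[
 R=\Delta=1,\qquad \alpha=A.
\]

\subsection{A bounded reweighting}

Fix $\lambda\ge1/N$ and set
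\[
 \beta:=\frac1{\lambda N}\le1,\qquad H:=(S+\lambda I)^{-1},\qquad \ell(x):=\ip{U(x)}{HU(x)},\qquad D:=P\ell=\Tr(HS).
\]
Then $\ell\le1/\lambda$ and $D\le\min\{r,1/\lambda\}\le N$. We will use $HSH\preceq H$ and $\lambda H^2\preceq H$. Define
\[
 \theta_j:=-\frac{w_j}{n}HU(X_j),\quad \theta:=\sum_j\theta_j=-HP_nU,\quad
 T_j(x):=\ip{\theta_j}{U(x)},\quad T:=\sum_jT_j,
\]
and write $T^{(i)}:=T-T_i$ and $T^{(ij)}:=T-T_i-T_j$. The $\theta_j$ are independent and centred, with $\E\theta_j\theta_j^T\preceq HSH/(nN)$. Consequently, for each $x\in\X$,
\begin{equation}\label{eq:T}
 |T_j(x)|\le\beta,\qquad \E T_j(x)^2\le\frac{\ell(x)}{nN},\qquad
 PT_j^2\le\frac{\ell(X_j)}{N^2}\le\frac1N,\qquad \lambda\,\E\|\theta\|^2\le\frac DN.
\end{equation}

\begin{lemma}\label{lem:bessel}
For every bounded, nonrandom, vector-valued $f$, we have $\E\|P[T_jf]\|^2\le P\|f\|^2/(nN)$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $f$. Let $v:=P[fU]$. Then $P[T_jf]=\ip{\theta_j}{v}$ has second moment at most $\ip{v}{Hv}/(nN)$. By Cauchy--Schwarz,
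\[
 \ip{v}{Hv}^2=\big(P[f\ip{U}{Hv}]\big)^2\le Pf^2\,\ip{v}{HSHv}\le Pf^2\,\ip{v}{Hv}.\qedhere
\]
\end{proof}

The ridge weights $1+T$ may be negative. We modify them in three ways: we remove each sample's influence on its own weight, we truncate, and we subtract the bias caused by truncation. Let $\varphi(t):=\frac14\tanh(4t)$ and $\psi(t):=t-\varphi(t)$. Then $\varphi$ is $1$-Lipschitz, and
\[
 |\varphi(t)|\le\min\{\tfrac14,|t|\},\qquad |\psi(t)|\le2t^2,\qquad |\psi'(t)|\le4|t|,\qquad |\psi''(t)|\le8.
\]
Define
\begin{equation}\label{eq:rho}
 \tau:=T+\frac{w\ell}{n},\qquad \overline\varphi(x):=\E\varphi(T^{(1)}(x)),\qquad
 \rho:=1+\varphi(\tau)-\overline\varphi\ \in[\tfrac12,\tfrac32].
\end{equation}
Since $\overline\varphi(x)=-\E\psi(T^{(1)}(x))$, we have $|\overline\varphi|\le\min\{\frac14,2\ell/N\}$. Also $\tau(X_i)=T^{(i)}(X_i)$, and the function $T^{(i)}$ is independent of $X_i$. So for measurable $F\ge0$,
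\begin{equation}\label{eq:looid}
 \E\int F(\tau(x),x)\,dP_n(x)=\int\E F(T^{(1)}(x),x)\,dP(x).
\end{equation}

\begin{prop}\label{prop:key}
Let $\rho$ be given by \eqref{eq:rho}, and put $\Lambda:=T-\log\rho$. Then:
\begin{enumerate}
\item[(a)] $\E P_n(\rho-1)^2\le D/N$;
\item[(b)] $\E\|P_n[(\rho-1)f]-P[Tf]\|^2\lesssim D/N^2$ for every nonrandom vector-valued $f$ with $\|f\|\le1$;
\item[(c)] $\E P_n[e^\Lambda-1-\Lambda]\lesssim\beta D/N$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \eqref{eq:looid} and \eqref{eq:T}, the left side equals $\int\Var\varphi(T^{(1)}(x))\,dP(x)\le P\ell/N$.

(b) Set
\[
 F_i:=(\varphi(T^{(i)})-\overline\varphi)f,\qquad
 Y_i:=\frac{w_iF_i(X_i)-PF_i}{n},\qquad \Psi_i:=P[\psi(T^{(i)})f].
\]
We have $PF_i=P[T^{(i)}f]-(\Psi_i-\E\Psi_i)$ and $\frac1n\sum_iT^{(i)}=(1-\frac1n)T$. Therefore
\begin{equation}\label{eq:split}
 P_n[(\rho-1)f]-P[Tf]=\sum_iY_i-\frac1nP[Tf]-\frac1n\sum_i(\Psi_i-\E\Psi_i).
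\end{equation}
We bound the second moment of each of the three terms.

Since $F_i$ does not depend on $X_i$, we have $\E_iY_i=0$. Define $Y_{ij}$ as $Y_i$, with $T^{(ij)}$ in place of $T^{(i)}$ and the same $\overline\varphi$. Integrating first in $X_i$, we find
\[
 \E\|Y_i\|^2\le\frac{\E P\|F_i\|^2}{nN}\le\frac{D}{nN^2},\qquad
 \E\|Y_i-Y_{ij}\|^2\le\frac{\E PT_j^2}{nN}\le\frac{D}{n^2N^2}.
\]
Lemma~\ref{lem:loo} gives $\E\|\sum_iY_i\|^2\le2D/N^2$.

The second term in \eqref{eq:split} has second moment at most $\E PT^2/n^2\le D/(n^2N)\le D/N^2$.

For the third, let $j\ne i$, $\Psi_{ij}:=P[\psi(T^{(ij)})f]$ and $f_{ij}:=\psi'(T^{(ij)})f$. Taylor's formula gives
\[
 \|\Psi_i-\Psi_{ij}\|\le\|P[T_jf_{ij}]\|+4PT_j^2.
\]
The function $f_{ij}$ does not depend on $X_j$, and $\E P\|f_{ij}\|^2\le16D/N$. Applying Lemma~\ref{lem:bessel} conditionally, we get $\E\|P[T_jf_{ij}]\|^2\le16D/(nN^2)$. By \eqref{eq:T}, $\E(PT_j^2)^2\le\E PT_j^2/N\le D/(nN^2)$. Now \eqref{eq:ES} yields $\E\|\Psi_i-\E\Psi_i\|^2\le64D/N^2$. By convexity, the same bound holds for the average over $i$.

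(c) On $\supp\mu$ we have $0\le w\ell/n\le\ell/N\le\beta$ and
\[
 \Lambda=-\frac{w\ell}{n}+\big(\psi(\tau)+\overline\varphi\big)+(\rho-1-\log\rho),\qquad
 0\le\rho-1-\log\rho\le(\rho-1)^2\le2\tau^2+\frac\ell N.
\]
Hence $|\Lambda|\le4(\tau^2+\ell/N)$. The definition of $\Lambda$ also gives $|\Lambda|\le|\tau|+2$. Thus
\begin{equation}\label{eq:Lambda}
 e^\Lambda-1-\Lambda\le\Lambda^2e^{|\Lambda|}\lesssim\Big(\tau^4+\frac{\beta\ell}{N}\Big)e^{|\tau|}.
\end{equation}
Fix $x$, and put $Z:=T^{(1)}(x)$ and $s:=\E Z^2\le\ell(x)/N\le\beta$. Each $T_j(x)$ is centred and bounded by $\beta\le1$, so $\E e^{\pm2T_j(x)}\le1+(2+K_1\beta)\E T_j(x)^2$ for a universal $K_1$. By independence and $s\le\beta\le1$,
\[
 \E\cosh(2Z)\le e^{(2+K_1\beta)s}\le1+2s+K_2\beta s
\]
for a universal $K_2$. In particular, $\E e^{|Z|}\lesssim1$. Since $t^4e^{|t|}\lesssim\cosh(2t)-1-2t^2$ on $\R$, we also get $\E Z^4e^{|Z|}\lesssim\beta\ell(x)/N$. Combining these bounds with \eqref{eq:Lambda} and \eqref{eq:looid} proves (c).
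\end{proof}

\begin{corollary}\label{cor:key}
For $\rho$ as in \eqref{eq:rho} and every nonrandom $f$ with $\|f\|\le1$,
\[
 \E\|P_n[\rho U]+\lambda\theta\|^2\lesssim\frac D{N^2},\qquad \E\|P_n[\rho f]-Pf\|^2\lesssim\frac1N.
\]
\end{corollary}

\begin{proof}
We have $P_nU=-(S+\lambda I)\theta$ and $P[TU]=S\theta$. Thus $P_n[\rho U]+\lambda\theta=P_n[(\rho-1)U]-P[TU]$, and the first bound is Proposition~\ref{prop:key}(b). For the second, combine Proposition~\ref{prop:key}(b) with \eqref{eq:moments}, the inequality $D\le N$, and $\E\|P[Tf]\|^2=\sum_j\E\|P[T_jf]\|^2\le1/N$.
\end{proof}

\subsection{Convergence rates}

We can now prove the two uniform upper bounds.

\begin{theorem}\label{thm:holder}
Let $p\in[1,2]$, $g\in\mathcal G_p$ and $A\ge\alpha\Delta^p$. For every matrix $C$, every $\mu\in\mathcal P(\X)$, and all $n\ge1$ and $\varepsilon\ge0$,
\[
 \E\|\ox_{n,\varepsilon}-\ox_\mu\|^2\le R^2(K\Rate_p+\varepsilon),
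\]
where $\Rate_p$ is given by \eqref{eq:param} and \eqref{eq:Rp}, and $K$ is universal.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:reweight}, \eqref{eq:growth}, $\Prob(\Omega_0^c)\le4/N$ and Jensen's inequality, any choice of weights gives
\[
 \E\|\ox_{n,\varepsilon}-\ox_\mu\|^2-\varepsilon\lesssim\frac1N+\E P_n(\rho-1)^2+A\big(\E\|P_n[\rho U]\|^2\big)^{p/2}.
\]
For $\rho=1$, the right side is at most $1/N+AN^{-p/2}$. Next take $\rho$ from \eqref{eq:rho} with $\lambda=1/N$. Then $\E\|\lambda\theta\|^2\le D/N^2$ by \eqref{eq:T}, so Corollary~\ref{cor:key} gives $\E\|P_n[\rho U]\|^2\lesssim r/N^2$. With Proposition~\ref{prop:key}(a), the right side is $\lesssim r/N+A(\sqrt r/N)^p$. Finally, the error never exceeds $R=1$.
\end{proof}

For quadratic fidelity we gain more by also moving the dual point.

\begin{theorem}\label{thm:quad}
Let $g=\frac12\|\cdot-b\|^2$ and $A\ge\alpha\Delta^2$. For every matrix $C$, every $\mu\in\mathcal P(\X)$, and all $n\ge1$ and $\varepsilon\ge0$,
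\[
 \E\|\ox_{n,\varepsilon}-\ox_\mu\|^2\le R^2(K\Rate_{\rm quad}+\varepsilon),
\]
where $\Rate_{\rm quad}$ is given by \eqref{eq:param} and \eqref{eq:Rq}, and $K$ is universal.
\end{theorem}

\begin{proof}
Suppose first that $A\ge N$. If $r\ge A$, then $\Rate_{\rm quad}=1$. If $r<A$, then $\Rate_2\le\min\{1,2Ar/N^2\}\le2\Rate_{\rm quad}$. In both cases Theorem~\ref{thm:holder} suffices.

Now let $A<N$, and take $\rho$ from \eqref{eq:rho} with $\lambda=1/A$. Then $\beta=A/N$ and $D\le\min\{A,r\}$. The bracket in \eqref{eq:gap} equals $\frac A2\|C\E_Q-b+z/A\|^2$, and $\oz=A(b-C\ox_\mu)$. Lemma~\ref{lem:cert}, applied to the pair $(Q_\rho,\oz+\theta)$, therefore gives
\begin{equation}\label{eq:three}
 \|\ox_{n,\varepsilon}-\ox_\mu\|^2\le2\|Q_\rho h\|^2+\KL(Q_\rho\|\mu_n^{\oz+\theta})+\frac A2\|Q_\rho U+\lambda\theta\|^2+\varepsilon.
\end{equation}
The complement of $\Omega_0$ contributes at most $4/N$ to the mean squared error. We bound the three terms on $\Omega_0$.

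The first is at most $32\|P_n[\rho h]\|^2$, whose expectation is $\lesssim1/N$ by Corollary~\ref{cor:key}.

For the second, note that $\mu_n^{\oz+\theta}$ is proportional to $e^TP_n$, and hence to $e^\Lambda Q_\rho$. So
\[
 \KL(Q_\rho\|\mu_n^{\oz+\theta})=\log Q_\rho e^\Lambda-Q_\rho\Lambda\le Q_\rho[e^\Lambda-1-\Lambda]\le6P_n[e^\Lambda-1-\Lambda].
\]
By Proposition~\ref{prop:key}(c), the right side has expectation $\lesssim AD/N^2$.

For the third, put $\zeta:=1-1/P_n\rho\in[-3,1]$. Then
\[
 Q_\rho U+\lambda\theta=\frac{P_n[\rho U]+\lambda\theta}{P_n\rho}+\zeta\lambda\theta.
\]
By Corollary~\ref{cor:key}, the fraction contributes $\lesssim AD/N^2$. Further,
\[
 A\|\zeta\lambda\theta\|^2=\zeta^2\lambda\|\theta\|^2\le\zeta^4+\lambda^2\|\theta\|^4\le144(P_n\rho-1)^2+\lambda^2\|\theta\|^4.
\]
Corollary~\ref{cor:key} with $f=1$ gives $\E(P_n\rho-1)^2\lesssim1/N$. Finally, $\sqrt\lambda\,\theta=-(P_n-P)f$ for $f=\sqrt\lambda HU$, and $\|f\|^2\le\ell\le A$. By \eqref{eq:moments},
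\[
 \lambda^2\E\|\theta\|^4\le\frac{3D^2}{N^2}+\frac{4AD}{N^3}\le\frac{7AD}{N^2}.
\]
Altogether, $\E\|\ox_{n,\varepsilon}-\ox_\mu\|^2-\varepsilon\lesssim1/N+AD/N^2$, as required.
\end{proof}

\begin{remark}[Well-conditioned problems]
Let $g$ be $\sigma$-strongly convex with $1$-Lipschitz gradient, so that $\frac{\sigma\alpha}2\|v\|^2\le G(v)\le\frac\alpha2\|v\|^2$. By \eqref{eq:gap}, the optimal measure $Q_n$ for $\mu_n$ minimizes $\KL(Q\|\widetilde P_n)+G(QU)$, whence $G(Q_nU)\le G(\widetilde P_nU)$. Splitting according to $\Omega_0$ gives
\[
 \E\|C(\ox_{n,0}-\ox_\mu)\|^2\le\frac{8\Delta^2}{\sigma N}.
\]
For injective $C$, this replaces the exponential factor in the last assertion of \cite[Theorem 3.1]{KRCH} by $\sqrt W$. It also shows that the second term of $\Rate_{\rm quad}$ is only relevant when $C$ is singular or ill conditioned.
\end{remark}

\section{Optimality of the rates}\label{sec:lower}

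Fix integers $n\ge1$ and $r\ge3$, and reals $A>0$, $W\ge4$ and $p\in[1,2]$. Put $N=n/W$. We call a problem $(\X,C,g,\alpha)$ \emph{admissible} if $R>0$, $g\in\mathcal G_p$, $\rank C\le r$ and $\alpha\Delta^p\le A$. For such a problem, $\mathcal P_W$ denotes the set of priors whose optimal measure has density at most $W$. An \emph{estimator} $\widehat x$ is any measurable function of the sample; it may depend on the problem. We use the elementary fact that, for any two laws and any event $B$,
\begin{equation}\label{eq:test}
 \Prob_0(B)+\Prob_1(B^c)\ge1-\TV(\Prob_0,\Prob_1).
\end{equation}

\subsection{The parametric term}

\begin{lemma}\label{lem:param}
There is an admissible problem for which every estimator satisfies
\[
 \sup_{\mu\in\mathcal P_W}\E\|\widehat x-\ox_\mu\|^2\gtrsim R^2\min\{1,1/N\}.
\]
The fidelity can be taken linear or, if $p=2$, of the form $\frac12|\cdot-b|^2$.
\end{lemma}

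\begin{proof}
Let $\X=\{0,e_1,e_2\}\subset\R^2$, $Cx=x_1+x_2$, $\alpha=A$ and $s=\min\{1,N^{-1/2}\}$. For $\sigma\in\{-1,0,1\}$, let $\nu_\sigma$ give mass $(1+\sigma s)/(4W)$ to $e_1$, mass $(1-\sigma s)/(4W)$ to $e_2$, and the rest to $0$. With $z=\log(2W-1)$, the measure $\nu_\sigma^z$ has mean $\frac14(1+\sigma s,1-\sigma s)$ and density at most $W$. By \eqref{eq:opt}, it is the optimal measure both for $g(a)=-za/\alpha$ and for $g(a)=\frac12(a-b)^2$ with $b=\frac12+z/\alpha$.

The solutions for $\sigma=\pm1$ are at distance $s/\sqrt2$. Since $\chi^2(\nu_{\pm1}\|\nu_0)=s^2/(2W)$, we have $\chi^2(\nu_{\pm1}^{\otimes n}\|\nu_0^{\otimes n})\le e^{1/2}-1$. Hence $\TV(\nu_1^{\otimes n},\nu_{-1}^{\otimes n})\le(e^{1/2}-1)^{1/2}<0.9$. By \eqref{eq:test}, under one of the two priors the error is at least $s/\sqrt8$ with probability at least $0.05$.
\end{proof}

\begin{remark}\label{rem:exp}
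In the quadratic version of this example, the choice $b=1$ corresponds to $W=(e^{\alpha/2}+1)/2$. So even with $\X$, $C$ and $b$ fixed, every estimator needs a number of samples exponential in $\alpha$ to be accurate for all priors.
\end{remark}

\subsection{A minimax bound for H\"older fidelity}

We compare two mixtures of priors \cite[Chapter 2]{Tsybakov}. One of them is indexed by a random code, following the soft covering idea of Wyner \cite{Wyner}. Lower bounds for specially constructed smooth functionals of a high-dimensional parameter appear in \cite{KL}. Here the functional has to be the solution of a convex MEM problem.

\begin{theorem}\label{thm:minimax}
There is an admissible problem for which every estimator satisfies
\[
 \sup_{\mu\in\mathcal P_W}\E\|\widehat x-\ox_\mu\|^2\gtrsim R^2\,\Rate_p.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:param}, we may assume $N\ge2$. Let $k:=\lfloor\min\{r-1,N\}/2\rfloor\asymp\min\{r,N\}$. Treating $r\le N$ and $r>N$ separately, we see that
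\begin{equation}\label{eq:terms}
 \Rate_p\lesssim\frac1N+\min\Big\{\frac kN,\frac A{N^{p/2}}\Big\}+\min\Big\{1,A\Big(\frac{\sqrt k}N\Big)^p\Big\}.
\end{equation}
It is enough to attain each term by some problem, and Lemma~\ref{lem:param} handles the first. With $c_0:=10^{-3}$, consider the two choices
\[
 \text{(I)}\quad q=\frac1{4k},\ \ s=\sqrt{\frac{4c_0k}N}\le\frac13;\qquad\qquad
 \text{(II)}\quad q=\frac{c_0}N,\ \ s=1.
\]
Both satisfy $2kq\le\frac12$ and $Nqs^2=c_0$. Put
\[
 \delta:=qs\sqrt k,\qquad \gamma:=\min\big\{(A\delta^p/6)^{1/2},\ s/32\big\}.
\]
Then $\gamma^2$ has the order of the second term of \eqref{eq:terms} in case (I), and of the third in case (II). We prove a lower bound of order $R^2\gamma^2$. As $\delta^2\le1/N$, Lemma~\ref{lem:param} allows us to assume $\gamma\ge\delta$.

\emph{Step 1: the priors.} Let $e_{j,\pm}$, $1\le j\le k$, be the standard basis of $\R^{2k}$. Set
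\[
 \X:=\{-1,1\}\times\{0,e_{1,\pm},\dots,e_{k,\pm}\},\quad C(t,v):=(\eta t,v),\quad
 \eta:=\frac\delta\gamma\le1,\quad \alpha:=\frac{\gamma^2}{\delta^p}.
\]
Then $R^2=6$, $\rank C=2k+1\le r$ and $\alpha\Delta^p\le6\alpha\le A$. For $\sigma\in\{\pm1\}^k\cup\{0\}$, let $\Pi_\sigma$ be the law under which $t$ is a uniform sign and, independently, $v=e_{j,\pm}$ with probability $q(1\pm s\sigma_j)$ and $v=0$ otherwise. Let $v_\sigma$ be the mean of $v$. Define the prior $\nu_\sigma$ in the same way, with $4q/W$ in place of $q$. Then $d\Pi_\sigma/d\nu_\sigma\le W/4$, and this density is proportional to $e^{M\ip{\one}{v}}$ for some $M\ge0$ independent of $\sigma$. Moreover, $n\chi^2(\nu_\sigma\|\nu_0)=8c_0k$.

\emph{Step 2: the code.} Let $B:=\lceil e^{k/8}/4\rceil$ and $f_\sigma:=d\nu_\sigma^{\otimes n}/d\nu_0^{\otimes n}$. Let $\overline f$ be the average of $f_\sigma$ over $\{\pm1\}^k$. For independent uniform $\sigma^1,\dots,\sigma^B\in\{\pm1\}^k$,
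\[
 \E\Big\|\frac1B\sum_lf_{\sigma^l}-\overline f\Big\|_{L^2(\nu_0^{\otimes n})}^2
 \le\frac{e^{8c_0k}-1}{B}\le32c_0ke^{-k/16}\le\frac14.
\]
Fix a code $\sigma^1,\dots,\sigma^B$ for which the squared norm is at most $\frac14$. Let $\Prob_0$ and $\Prob_1$ be the averages of $\nu_\sigma^{\otimes n}$ over the code and over $\{\pm1\}^k$, respectively. Then $\TV(\Prob_0,\Prob_1)\le\frac14$.

Call $\sigma\in\{\pm1\}^k$ \emph{far} if $\ip{\sigma}{\sigma^l}\le k/2$ for all $l$, that is, if it differs from each codeword in at least $k/4$ places. At least half of all $\sigma$ are far. For $B=1$ this follows by symmetry. For $B\ge2$, Hoeffding's inequality bounds the remaining fraction by $Be^{-k/8}\le\frac12$.

\emph{Step 3: the fidelity.} Define the closed convex sets
\[
 \mathcal C_0:=\conv\{v_{\sigma^1},\dots,v_{\sigma^B}\}+\R_+^{2k},\qquad
 \mathcal C:=\{(a,v):\dist(v,\mathcal C_0)\le a\},
\]
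and let $F:=\dist(\cdot,\mathcal C)^p$ and $g(a,v):=F(a,v)-(M/\alpha)\ip{\one}{v}$. For all vectors $u,u'$,
\[
 \|u+u'\|^p+\|u-u'\|^p\le2(\|u\|^2+\|u'\|^2)^{p/2}\le2\|u\|^p+2\|u'\|^p.
\]
Taking for $u$ the difference between a point and its projection onto $\mathcal C$, we obtain $g\in\mathcal G_p$. Up to an additive constant,
\begin{equation}\label{eq:Jsigma}
 J_{\nu_\sigma}(Q)=\alpha F(C\E_Q)+\KL(Q\|\Pi_\sigma).
\end{equation}

Fix $\sigma\in\{\pm1\}^k$, and let $Q$ be the minimizer, with mean $(\overline t,\overline v)$. We check that $\nu_\sigma\in\mathcal P_W$. By \eqref{eq:opt}, $Q=\Pi_\sigma^u$ for some $u$ with $-u\in\alpha\partial F(\eta\overline t,\overline v)$. In particular, $Q$ is a product measure.

Let $i$ be a coordinate of $v$. The set $\mathcal C_0$, and hence $\mathcal C$, is preserved by increasing $v_i$ and by the nonexpansive map $v_i\mapsto\min\{v_i,q(1+s)\}$. So $F$ is nonincreasing in $v_i$, and constant in $v_i$ on $[q(1+s),\infty)$. It follows that $u_i\ge0$, with equality if $\overline v_i>q(1+s)$. Now
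\[
 \overline v_i=Q(v=e_i)=\Pi_\sigma(v=e_i)\,e^{u_i}/Z,
\]
where the normalizing constant $Z$ is at least $1$. If $\overline v_i>q(1+s)$, then $u_i=0$, and this formula gives a contradiction. Hence $Q(v=e_i)\le q(1+s)$, which in both cases is at most $2\Pi_\sigma(v=e_i)$ whenever the latter is positive. Also $Q(v=0)\le\Pi_\sigma(v=0)$, and the $t$-marginal has density at most $2$. Therefore $dQ/d\Pi_\sigma\le4$ and $dQ/d\nu_\sigma\le W$.

\emph{Step 4: separation.} If $\sigma$ is a codeword, then \eqref{eq:Jsigma} vanishes at $\Pi_\sigma$, so $\overline t=0$. We claim that $|\overline t|\ge\gamma/20$ if $\sigma$ is far.

The point $q(1+s)\one\in\mathcal C_0$ lies at distance $2\delta$ from $v_\sigma$. Testing \eqref{eq:Jsigma} with $\Pi_\sigma$ thus gives $\KL(Q\|\Pi_\sigma)\le\alpha(2\delta)^p\le4\gamma^2$. Let $I$ be the set of the $k$ coordinates $(j,-\sigma_j)$. Then
\[
 \sum_{i\in I}y_i\ge kq(1-s)+\frac{kqs}2\quad\text{for all }y\in\mathcal C_0,\qquad
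 \sum_{i\in I}\overline v_i\le kq(1-s)+\frac{kqs}4.
\]
The first inequality holds because $\sigma$ is far. In case (I), the second follows from Pinsker's inequality, since $\TV(Q,\Pi_\sigma)\le\sqrt2\gamma\le s/16=kqs/4$. In case (II), its left side is zero because $Q\ll\Pi_\sigma$. Consequently $d_0:=\dist(\overline v,\mathcal C_0)\ge\delta/4$.

For $|a|<d_0$, we have
\[
 \dist((a,\overline v),\mathcal C)^2=\min_{a'\ge0}\ (a'-a)^2+(d_0-a')_+^2=\tfrac12(d_0-a)^2.
\]
If $|\overline t|\ge\gamma/8$, the claim holds. Otherwise $|\eta\overline t|<\delta/8$, and varying the $t$-marginal of $Q$ in \eqref{eq:Jsigma} yields
\[
 \operatorname{artanh}\overline t=\alpha\eta\,p\,2^{-p/2}(d_0-\eta\overline t)^{p-1}
 \ge\frac{\alpha\eta}2\Big(\frac\delta8\Big)^{p-1}\ge\frac\gamma{16}.
\]
Since $\gamma\le1/32$, this gives $\overline t\ge\gamma/20$.

\emph{Step 5: testing.} Let $\widehat t$ be the first coordinate of an estimator. Let $\varpi$ be the largest probability, over the priors $\nu_\sigma$ with $\sigma\in\{\pm1\}^k$, that $|\widehat t-\overline t|\ge\gamma/40$. By Step 4,
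\[
 \Prob_0(|\widehat t|\ge\gamma/40)\le\varpi,\qquad \Prob_1(|\widehat t|<\gamma/40)\le\tfrac12+\varpi.
\]
Now \eqref{eq:test} gives $\varpi\ge\frac18$, so the maximal risk is at least $(\gamma/40)^2/8$.
\end{proof}

\begin{corollary}\label{cor:lip}
Fix $A>0$ and let $r\ge3$. Over all problems with a $1$-Lipschitz convex fidelity, $R=1$, $\alpha\Delta\le A$ and $\rank C\le r$, and over all priors, the worst-case root mean squared error of $\ox_{n,0}$ has order $\min\{\sqrt{r/n},\,n^{-1/4}\}$, with constants depending only on $A$. No estimator achieves a smaller order.
\end{corollary}

\begin{proof}
For fixed $A$ and $W$, the rate $\Rate_1$ has order $\min\{r/n,n^{-1/2}\}$. The upper bound is Theorem~\ref{thm:holder} with $W=e^A$; see Remark~\ref{rem:W}. For the lower bound, take $p=1$ and $W=4$ in Steps 1--5 above. Then $M=0$, so $g=F$ is $1$-Lipschitz. The proof of Lemma~\ref{lem:param} is also valid for $W=1$, where the linear fidelity is $g=0$, and this supplies the term $1/n$. Rescaling $\X$ and $C$ gives $R=1$.
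\end{proof}

\subsection{A lower bound for quadratic fidelity}

The second term of $\Rate_{\rm quad}$ comes from a bias. In the example below, the mass that empirical MEM assigns to an atom is a concave function of the number of times the atom was sampled. This produces a systematic deficit, which the matrix $C$ transfers to a poorly observed coordinate.

\begin{theorem}\label{thm:lowerquad}
Let $p=2$. There are an admissible problem with $g=\frac12\|\cdot-b\|^2$ and a prior $\mu\in\mathcal P_W$ such that
\[
 \E\|\ox_{n,0}-\ox_\mu\|^2\gtrsim R^2\,\Rate_{\rm quad}.
\]
\end{theorem}

\begin{proof}
Let $K_0\ge64$ be a universal constant, to be chosen at the end. If $N\le K_0$ or $A\min\{A,r\}\le K_0N$, then Lemma~\ref{lem:param} suffices. Otherwise, after decreasing $A$ if necessary, we may assume $K_0N\le A\min\{A,r\}\le N^2$. This implies $A\ge K_0$ and $\min\{A,r\}\le N$. Put
\[
 \alpha:=\frac A4,\qquad k:=\Big\lceil\frac{\min\{A,r\}}{16}\Big\rceil,\qquad
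 q:=\frac1{\min\{\alpha,N\}},\qquad \gamma:=\frac{\sqrt{\alpha k}}N.
\]
Then $k\le r$, $kq\le\frac12$, $k\le\alpha/2$ and $K_0/(64N)\le\gamma^2\le1$. Also $\gamma^2\asymp\Rate_{\rm quad}$. From here on, no implied constant depends on $K_0$.

\emph{Step 1: the problem.} Let $\X:=\{\pm e_0,e_1,\dots,e_k\}\subset\R\times\R^k$ and $C(t,v):=v+t\one/\sqrt{\alpha k}$. Then $R=2$, $\Delta\le2$ and $\rank C=k$. Let $P$ give mass $q$ to each of $e_1,\dots,e_k$, and mass $q_0:=(1-kq)/2\ge\frac14$ to each of $\pm e_0$.

The function $\ip{\one}{Cx}$ equals $1$ at $e_1,\dots,e_k$, and equals $\pm\sqrt{k/\alpha}\in(-1,1)$ at $\pm e_0$. Let $\mu$ be proportional to $e^{-M\ip{\one}{Cx}}P$ with $M\ge0$. The density $dP/d\mu$ is largest at $e_1,\dots,e_k$, where its value increases continuously from $1$ to $\infty$ with $M$. Choose $M$ so that this value is $W$, and set $b:=C\E_P+M\one/\alpha$. By \eqref{eq:opt}, $\oz=M\one$ and $P$ is the optimal measure. Thus $\mu\in\mathcal P_W$ and $\ox_\mu=(0,q\one)$.

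\emph{Step 2: the optimality conditions.} Write $\ox_{n,0}=(t,v)$ and $\delta:=\frac1k\sum_j(q-v_j)$. By \eqref{eq:opt}, $\ox_{n,0}$ is the mean of $Q=e^{\ip{u}{Cx}-c}P_n$, where $u=-\alpha C(\ox_{n,0}-\ox_\mu)$ and $c$ normalizes $Q$. Explicitly, with $y:=\sqrt{\alpha k}\,\delta-t$,
\begin{align}
 v_j&=P_n(e_j)\exp\big(-\alpha(v_j-q)-c-t\sqrt{\alpha/k}\big),\qquad 1\le j\le k,\label{eq:atoms}\\
 Q(\pm e_0)&=q_0+\tfrac12(k\delta\pm t)=P_n(\pm e_0)\,e^{\pm y-c}.\label{eq:bulk}
\end{align}
Let $a:=\alpha q\ge1$, and let $\Phi$ be the inverse of $s\mapsto se^{a(s-1)}$ on $[0,\infty)$. It is increasing and concave, and
\[
 \Phi(0)=0,\qquad \Phi(1)=1,\qquad \Phi'(1)=\frac1{1+a},\qquad z\Phi'(z)=\frac{\Phi(z)}{1+a\Phi(z)}\le\frac1a.
\]
In particular, $\Phi(ze^x)\le\Phi(z)+x_+/a$. Define
\[
 Z_j:=\frac{P_n(e_j)}q,\qquad \Gamma:=\frac1k\sum_{j=1}^k\big(1-\Phi(Z_j)\big).
\]
Equation \eqref{eq:atoms} says that $v_j=q\,\Phi(Z_je^{-c-t\sqrt{\alpha/k}})$. Averaging over $j$ gives $q\Gamma\le\delta+(c_-+|t|\sqrt{\alpha/k})/\alpha$. Since $k\le\alpha$,
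\begin{equation}\label{eq:deficit}
 \sqrt{\alpha k}\,q\Gamma\le\sqrt{\alpha k}\,\delta_++c_-+|t|.
\end{equation}

Let $\zeta:=\max_\pm|P_n(\pm e_0)-q_0|$ and $\Theta:=|t|+\zeta$. By \eqref{eq:moments}, $\E\zeta^2\le1/N$. Suppose that $\Theta\le\frac18$, so that $P_n(\pm e_0)\ge q_0-\zeta\ge\frac18$. If $\delta>0$, then $Q(-e_0)\ge\frac18$, and dividing the two equations in \eqref{eq:bulk} gives $e^{2y}\le(1+8|t|)(1+16\zeta)$. Thus $y\le8\Theta$. Whatever the sign of $\delta$, we conclude that
\[
 k\delta_+\le\sqrt{\alpha k}\,\delta_+\le9\Theta.
\]
Multiplying the two equations in \eqref{eq:bulk} gives $e^{-c}\le(q_0+k\delta_+/2)/(q_0-\zeta)$, so $c_-\le4k\delta_++8\zeta$. The right side of \eqref{eq:deficit} is therefore at most $53\Theta$. We have shown that, for every sample,
\begin{equation}\label{eq:Theta}
 \Theta\ge\min\Big\{\frac18,\ \frac{\gamma}{53}\,Nq\Gamma\Big\}.
\end{equation}

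\emph{Step 3: the deficit.} We show that $\Prob(Nq\Gamma\ge c_1)\ge c_1$ for a universal $c_1>0$. The variable $NqZ_j$ counts the samples equal to $e_j$. It is binomial with $n$ trials and success probability $q/W\le\frac12$, so its mean is $Nq\ge1$. Since $\E Z_1=1$,
\[
 \E\Gamma=\E\,\Upsilon(Z_1),\qquad\text{where}\quad \Upsilon(z):=1+\frac{z-1}{1+a}-\Phi(z)\ge0.
\]

If $\alpha\ge N$, then $Nq=1$ and $\Prob(Z_1=0)=(1-1/n)^n\ge\frac14$. As $\Upsilon(0)\ge\frac12$, we get $\E\Gamma\ge\frac18$. Together with $\Gamma\le1$, this gives $\Prob(\Gamma\ge\frac1{16})\ge\frac1{16}$.

If $\alpha<N$, then $a=1$ and $Nq=N/\alpha$. Now $\Phi$ is a fixed function, with Lipschitz constant $e$ and with $\Phi''<0$ on $[0,1]$. Hence $\Upsilon(z)\gtrsim(1-z)_+^2$. The binomial variable above has variance $\varsigma^2\ge Nq/2\ge\frac12$ and fourth central moment at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. By H\"older's inequality, its mean absolute deviation is at least $\varsigma/\sqrt5$. It follows that
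\[
 \E\Gamma\gtrsim\big(\E(1-Z_1)_+\big)^2=\tfrac14\big(\E|Z_1-1|\big)^2\gtrsim\frac\alpha N.
\]
Deleting one term from $P_n$ changes $\Gamma$ by at most $e/(kNq)$, and only if that sample lies in $\{e_1,\dots,e_k\}$. By \eqref{eq:ES} and $\alpha k\ge N$,
\[
 \Var\Gamma\le n\cdot\frac{kq}W\cdot\frac{e^2}{(kNq)^2}=\frac{e^2\alpha}{kN}\le e^2\Big(\frac\alpha N\Big)^2.
\]
The one-sided Chebyshev inequality now gives $\Prob(\Gamma\ge\frac12\E\Gamma)\gtrsim1$, which proves the assertion.

By \eqref{eq:Theta} and $\gamma\le1$, there is a universal $c_2>0$ with $\E\Theta^2\ge4c_2\gamma^2$. Therefore
\[
 \E\|\ox_{n,0}-\ox_\mu\|^2\ge\E t^2\ge\tfrac12\E\Theta^2-\E\zeta^2\ge2c_2\gamma^2-\frac1N\ge c_2\gamma^2,
\]
once we choose $K_0\ge64/c_2$.
\end{proof}

The second term of $\Rate_{\rm quad}$ has been shown to be necessary only for empirical MEM itself. We leave open whether a bias-corrected estimator can reduce it.

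\end{document}
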